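# Polyhedral approximation and spurious local minimizers in mathematical programs with cone complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** A mathematical program with cone complementarity constraints becomes an ordinary complementarity-constrained program when its cone is replaced by a polyhedral one. We show that, where the cone is curved, this replacement creates spurious local minimizers, however the approximation is chosen. Suppose that the data are $C^2$ and that, for a set of linear perturbations of the objective of positive measure, a local minimizer lies on a feasible manifold with $r\geqslant1$ curved directions. Under a monotonicity constraint qualification, every polyhedral approximation with small error $\varepsilon$ has on average at least $c\,\varepsilon^{-r/4}$ spurious strict local minimizers. If the derivative of the constraint map is surjective, then, for every approximating sequence and almost every such perturbation, local minimizers cluster on a set of positive length whose points are facially stationary but not Bouligand stationary. For every nonpolyhedral semialgebraic proper cone this already occurs in a nearest point problem, and Clarke stationarity fails as well. For the second-order cone, we determine the optimal order of the mean number of local minimizers of that problem with Gaussian data.

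**Keywords.** Conic programming, complementarity constraints, polyhedral approximation, local minimizer, facial stationarity

## §1. Introduction

Let $\mathcal X$ and $\mathcal Y$ be Euclidean spaces, and let $\mathsf K\subset\mathcal Y$ be a proper cone with dual cone $\mathsf K^*$. A mathematical program with cone complementarity constraints (CMPCC) has the form

$$\min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad \mathsf K\ni G(x)\perp H(x)\in\mathsf K^*. \tag{1.1}$$

Throughout, $f\colon\mathcal X\to\mathbb R$ and $G,H\colon\mathcal X\to\mathcal Y$ are twice continuously differentiable. When $\mathsf K$ is polyhedral, (1.1) can be written as a classical mathematical program with complementarity constraints (MPCC), for which theory and software are well developed. It is therefore tempting to replace $\mathsf K$ by a nearby polyhedral cone $\mathsf P$. Since MPCC solvers are usually local, the relevant question is whether $\mathsf P$ can be chosen so that the *local* minimizers of the new program approach stationary points of (1.1). The following lines of work bear on this question.

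(i) Polyhedral approximation is very effective in convex optimization. Ben-Tal and Nemirovski [2] approximate the second-order cone with error $\varepsilon$ by a lifted linear system whose size is logarithmic in $1/\varepsilon$. The size needed without lifting was studied by Dudley [10] and by Bronshtein and Ivanov [5]. A related device, the friction pyramid, is common in complementarity models of contact [14, 20].

(ii) Stationarity conditions that account for the curvature of $\mathsf K$ were derived by Ding, Sun and Ye [6] for the semidefinite cone and by Ye and Zhou [24] for the second-order cone. Wachsmuth [21] defined a strong stationarity condition for general cones, which is known to be too weak without polyhedricity [22]. Madariaga and Ramírez [12] ordered these notions for proper cones and introduced facial stationarity, which involves only the minimal faces containing $G(x)$ and $H(x)$. They left the significance of this condition as a topic for further study.

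(iii) Methods that keep the cone and regularize the complementarity condition have a satisfactory convergence theory. Under suitable assumptions, their limits are Clarke stationary, both for MPCCs [18] and for symmetric cones [23]. See [19] for the stability of individual stationary points and [11] for a recent augmented Lagrangian method.

(iv) It is well known that small oscillations can create local minimizers that are absent from a limit problem [1, 4]. Such examples do not exclude that a well-designed approximation avoids them. We are not aware of an earlier result on local minimizers of (1.1) that covers all polyhedral approximations.

We answer the question in the negative. Our results concern the objectives $f-\langle b\mid\cdot\rangle$, where $b\in\mathcal X$ is called a *tilt*, and local minimizers that lie on a feasible manifold with $r\geqslant1$ curved directions (Definition 3.4). For instance, if $\mathsf K$ is the semidefinite cone and $(DG,DH)$ is surjective, then $r=\operatorname{rank}G(x)\cdot\operatorname{rank}H(x)$. The contributions are the following.

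(i) Under a monotonicity constraint qualification, and if such minimizers occur for a set of tilts of positive measure, every polyhedral cone with small error $\varepsilon$ produces on average at least $c\,\varepsilon^{-r/4}$ spurious strict local minimizers (Theorem 4.1).

(ii) If $(DG,DH)$ is surjective, the failure is typical and persists in the limit. For every approximating sequence and almost every such tilt, local minimizers cluster on a set of positive length of points that are facially stationary but not Bouligand stationary (Theorem 4.2).

(iii) Among semialgebraic proper cones, only the polyhedral ones can be approximated so that, in almost every nearest point problem, the limits of local minimizers are Clarke stationary (Theorem 5.1). For the second-order cone in $\mathbb R^{1+m}$ and Gaussian data, the smallest possible mean number of local minimizers of that problem has order $\varepsilon^{-(m-1)/2}$ (Theorem 4.3).

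(iv) For the second-order cone, at points where $(DG,DH)$ is surjective and $G(x),H(x)\neq0$, facial stationarity characterizes the limits of approximate strongly stationary points, up to changing $f$ outside the feasible set (Theorem 5.4).

The mechanism is a conflict of signs. A curved feasible direction $d$ satisfies $\langle DG(x)d\mid DH(x)d\rangle<0$. In contrast, the tangent cones of a polyhedral complementarity set lie in convex cones on which this pairing is nonnegative. For a polygonal approximation of a circular cone, the result is a staircase with a potential local minimizer at each corner. In higher dimensions nothing is known about the shapes of the faces of $\mathsf P$, and we replace this picture by a measure estimate. The estimate combines Minty's parametrization [13] with the sliding paraboloid technique of elliptic theory [17]. The use of generic tilts follows [9].

Section 2 collects background material. Section 3 introduces the approximating programs and the main technical lemma. Section 4 proves the lower bounds, Section 5 locates the limit points among the known stationarity concepts, and Section 6 discusses what remains open.

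## §2. Preliminaries

### 2.1. Notation

We set $n=\dim\mathcal X$ and $\Phi=(G,H)\colon\mathcal X\to\mathcal Y^2$. The closed unit ball is $\mathbb B$, and $|E|$ is the Lebesgue measure of $E$. *Length* means one-dimensional Hausdorff outer measure. For a ball $\mathsf D$, the concentric ball with $\alpha$ times its radius is $\alpha\mathsf D$. The symbols $T_{\mathsf S}$, $\widehat N_{\mathsf S}$ and $N_{\mathsf S}$ denote the tangent, regular normal and limiting normal cones of $\mathsf S$ [16]. Manifolds are embedded. For $x,d,b\in\mathcal X$, we write

$$f_b=f-\langle b\mid\cdot\rangle,\qquad q_x(d)=\langle DG(x)d\mid DH(x)d\rangle .$$

A set is *definable* if it is definable in an o-minimal structure on the real field [8]. Semialgebraic sets are definable.

### 2.2. Cone theory

A cone is *proper* if it is closed, convex and pointed and has nonempty interior. The minimal face of $\mathsf K$ containing $s$ is $\mathcal F_{\mathsf K}(s)$. For a closed convex cone $\mathsf C$, Moreau's decomposition parametrizes the complementarity set:

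$$\mathcal M_{\mathsf C}=\{(s,s^*)\in\mathsf C\times\mathsf C^*\mid\langle s\mid s^*\rangle=0\}=\{(\operatorname{proj}_{\mathsf C}y,\ \operatorname{proj}_{\mathsf C}y-y)\mid y\in\mathcal Y\}. \tag{2.1}$$

The letter $\mathsf P$ always denotes a polyhedral proper cone. Its *error* $\varepsilon=\varepsilon(\mathsf P)$ is the Hausdorff distance between $\mathsf P\cap\mathbb B$ and $\mathsf K\cap\mathbb B$. We call $(\mathsf P_k)$ an *approximating sequence* if $\varepsilon(\mathsf P_k)\to0$.

**Lemma 2.1.** *For every $y\in\mathcal Y$, $\|\operatorname{proj}_{\mathsf P}y-\operatorname{proj}_{\mathsf K}y\|\leqslant\sqrt{2\varepsilon}\,\|y\|$.*

*Proof.* Set $p=\operatorname{proj}_{\mathsf P}y$ and $s=\operatorname{proj}_{\mathsf K}y$. Since $y-s\in-\mathsf K^*$ is orthogonal to $s$,

$$\langle y-s\mid p-s\rangle\leqslant\langle y-s\mid p-\operatorname{proj}_{\mathsf K}p\rangle\leqslant\varepsilon\|y\|^2 .$$

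Likewise, $\langle y-p\mid s-p\rangle\leqslant\varepsilon\|y\|^2$. The left-hand sides add up to $\|p-s\|^2$. □

### 2.3. Variational geometry for polyhedral cones

**Proposition 2.2.** *Let $(s,s^*)\in\mathcal M_{\mathsf P}$ and set $\mathsf C=T_{\mathsf P}(s)\cap\{s^*\}^\perp$. The following hold:*

*(i) $\widehat N_{\mathcal M_{\mathsf P}}(s,s^*)=-(\mathsf C^*\times\mathsf C)$, and this cone depends only on $\mathcal F_{\mathsf P}(s)$ and $\mathcal F_{\mathsf P^*}(s^*)$.*

*(ii) Every $\eta\in\widehat N_{\mathcal M_{\mathsf P}}(s,s^*)$ satisfies $\langle\eta\mid(y,y^*)-(s,s^*)\rangle\leqslant0$ for all $(y,y^*)\in\mathcal M_{\mathsf P}$ near $(s,s^*)$.*

*Proof.* By the reduction lemma [7, Lemma 2E.4], $\mathcal M_{\mathsf P}-(s,s^*)$ coincides with $\mathcal M_{\mathsf C}$ near the origin. The convex hull of the cone $\mathcal M_{\mathsf C}$ is $\mathsf C\times\mathsf C^*$, whose polar is $-(\mathsf C^*\times\mathsf C)$. Finally, $\mathsf C$ is the tangent cone at $s$ of the face $\mathsf P\cap\{s^*\}^\perp$, so it is determined by the two minimal faces. □

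The next lemma says that these normal cones are large in all curved directions, with a constant that does not depend on $\mathsf C$.

**Lemma 2.3.** *Let $x\in\mathcal X$, $\omega>0$, and let $W\subset\mathcal X$ be a nonzero subspace on which $q_x\leqslant-\omega\|\cdot\|^2$. Then, for every closed convex cone $\mathsf C\subset\mathcal Y$ and every $w\in W$, there exists $\eta\in-(\mathsf C^*\times\mathsf C)$ such that*

$$\operatorname{proj}_W D\Phi(x)^*\eta=w,\qquad\|\eta\|\leqslant\omega^{-1}\|D\Phi(x)\|\,\|w\|.$$

*Proof.* Let $d\in W$, set $(y,y^*)=D\Phi(x)d$, and let $(p,p^*)$ be the projection of this pair onto $\mathsf C\times\mathsf C^*$. Then $\langle p\mid p^*\rangle\geqslant0$ and $\|(p,p^*)\|\leqslant\|(y,y^*)\|$. Hence

$$\begin{aligned}\omega\|d\|^2&\leqslant\langle p\mid p^*\rangle-\langle y\mid y^*\rangle=\tfrac12\big\langle(p^*+y^*,p+y)\mid(p-y,p^*-y^*)\big\rangle\\&\leqslant\|D\Phi(x)\|\,\|d\|\operatorname{dist}\big(D\Phi(x)d,\mathsf C\times\mathsf C^*\big).\end{aligned}$$

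The last distance is the value at $d$ of the support function of the compact convex set $\operatorname{proj}_WD\Phi(x)^*\big(\mathbb B\cap-(\mathsf C^*\times\mathsf C)\big)$. This set therefore contains the ball of $W$ with radius $\omega/\|D\Phi(x)\|$. □

### 2.4. Stationary points

For a proper cone $\mathsf C$, set $\mathfrak F_{\mathsf C}=\Phi^{-1}(\mathcal M_{\mathsf C})$ and consider

$$\min_{x\in\mathfrak F_{\mathsf C}} f_b(x). \tag{CMPCC$(\mathsf C,b)$}$$

We use the terminology of [12].

**Definition 2.4.** Let $x\in\mathfrak F_{\mathsf C}$ and $(s,s^*)=\Phi(x)$. The point $x$ is *Bouligand (B-) stationary* if $-\nabla f_b(x)\in\widehat N_{\mathfrak F_{\mathsf C}}(x)$. Suppose that $\nabla f_b(x)+D\Phi(x)^*\eta=0$ for a multiplier $\eta\in\mathcal Y^2$. Then $x$ is

(i) *regular strongly (S-) stationary* if $\eta\in\widehat N_{\mathcal M_{\mathsf C}}(s,s^*)$;

(ii) *Mordukhovich (M-) stationary* if $\eta\in N_{\mathcal M_{\mathsf C}}(s,s^*)$;

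(iii) *Clarke (C-) stationary* if $\eta=(Q\lambda-\lambda,-Q\lambda)$ for some $\lambda\in\mathcal Y$ and some $Q$ in the Clarke Jacobian of $\operatorname{proj}_{\mathsf C}$ at $s-s^*$;

(iv) *Wachsmuth S-stationary* if $\eta\in N_{\mathsf C\cap\{s^*\}^\perp}(s)\times N_{\mathsf C^*\cap\{s\}^\perp}(s^*)$;

(v) *facially (F-) stationary* if $\eta\in\mathcal F_{\mathsf C}(s)^\perp\times\mathcal F_{\mathsf C^*}(s^*)^\perp$.

**Proposition 2.5.** *The following hold:*

*(i) A regular S-multiplier is a Wachsmuth S-multiplier, and Wachsmuth S-stationarity implies F-stationarity.*

*(ii) M-stationarity implies C-stationarity, and every C-multiplier belongs to $\operatorname{conv}N_{\mathcal M_{\mathsf C}}(s,s^*)$.*

*(iii) A local minimizer at which $D\Phi$ is surjective is regular S-stationary.*

*Proof.* (i): See [12, Lemma 2.8 and Theorems 5.3(iv) and 5.7(i)].
(ii): See [12, Theorem 5.5(ii)] and the first part of the proof of [12, Theorem 5.5(iii)].
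(iii): See [16, Exercise 6.7 and Theorem 6.12]. □

### 2.5. Generic quadratic growth

The following fact is a standard consequence of Alexandrov's theorem.

**Lemma 2.6.** *Let $\mathsf S\subset\mathcal X$ be nonempty and compact. For almost every $b$, there exist $\bar x\in\mathsf S$ and $\sigma>0$ such that $f_b(x)\geqslant f_b(\bar x)+\sigma\|x-\bar x\|^2$ for all $x\in\mathsf S$.*

*Proof.* The function $\varphi(b)=-\min_{\mathsf S}f_b$ is convex and globally Lipschitz. By Alexandrov's theorem, for almost every $b$ there exists $M>0$ such that

$$(\forall e\in\mathcal X)\quad\varphi(b+e)\leqslant\varphi(b)+\langle\nabla\varphi(b)\mid e\rangle+M\|e\|^2 .$$

Any minimizer $\bar x$ is a subgradient of $\varphi$ at $b$, so $\bar x=\nabla\varphi(b)$. Thus $f_b(x)-f_b(\bar x)\geqslant\langle e\mid x-\bar x\rangle-M\|e\|^2$ on $\mathsf S$. Take $e=(x-\bar x)/(2M)$. □

## §3. Polyhedral programs derived from CMPCC

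We now compare CMPCC$(\mathsf K,b)$ with CMPCC$(\mathsf P,b)$.

**Remark 3.1.** Suppose that $\mathsf P=\{s\mid(\exists u)\ A_1s+A_2u\geqslant0\}$. By linear programming duality, $x\in\mathfrak F_{\mathsf P}$ if and only if there exist $u$ and $\lambda$ such that

$$0\leqslant A_1G(x)+A_2u\perp\lambda\geqslant0,\qquad H(x)=A_1^*\lambda,\qquad A_2^*\lambda=0 .$$

The objective depends only on $x$, so each local minimizer of CMPCC$(\mathsf P,b)$ lifts to a local minimizer of this MPCC. Our lower bounds therefore apply to all lifted descriptions, including those of [2].

**Definition 3.2.** The *monotonicity constraint qualification* (MCQ) holds at $x$ if there is a linear map $J\colon\mathcal Y\to\mathcal X$ such that $q_x(Jy)>0$ for all $y\neq0$.

This condition is open and does not involve the cone. It holds if $D\Phi(x)$ is surjective. It also holds for strongly monotone equilibrium constraints, that is, if $x=(u,y)$, $G(x)=y$, and $D_yH(x)$ is positive definite.

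**Lemma 3.3.** *Let $\mathsf D$ be a closed ball on which MCQ holds. There exists $L>0$ such that, for all sufficiently small $\varepsilon=\varepsilon(\mathsf P)$,*

$$\mathfrak F_{\mathsf K}\cap\mathsf D\subset\mathfrak F_{\mathsf P}+L\sqrt\varepsilon\,\mathbb B,\qquad\mathfrak F_{\mathsf P}\cap\mathsf D\subset\mathfrak F_{\mathsf K}+L\sqrt\varepsilon\,\mathbb B .$$

*Proof.* Let $\bar x\in\mathfrak F_{\mathsf K}\cap\mathsf D$. The map $DG(\bar x)J$ is injective, so we may assume that it is the identity. Then

$$x\mapsto(u,y)=\big(x-JDG(\bar x)x,\ G(x)\big)\in\ker DG(\bar x)\times\mathcal Y$$

is a diffeomorphism near $\bar x$. In these coordinates $G=y$, and $D_yH$ is positive definite at $\bar x$. Hence, for a small $\tau>0$, we have $\|\mathrm{Id}-\tau D_yH\|\leqslant\theta<1$ on a product of balls around $\bar x$.

On this neighborhood, for $\mathsf C\in\{\mathsf K,\mathsf P\}$, the map $y\mapsto\operatorname{proj}_{\mathsf C}(y-\tau H(u,y))$ is $\theta$-Lipschitz, and its fixed points describe $\mathfrak F_{\mathsf C}$. By Lemma 2.1, the two maps differ by $O(\sqrt\varepsilon)$. By the contraction principle, each fixed point of one map in a smaller neighborhood is within $O(\sqrt\varepsilon)$ of a fixed point of the other.

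Finitely many of the smaller neighborhoods cover $\mathfrak F_{\mathsf K}\cap\mathsf D$. By (2.1), Lemma 2.1 and compactness, they also cover $\mathfrak F_{\mathsf P}\cap\mathsf D$ when $\varepsilon$ is small. □

Any two points $x,x'\in\mathfrak F_{\mathsf K}$ satisfy $\langle G(x')-G(x)\mid H(x')-H(x)\rangle\leqslant0$. Consequently,

$$(\forall d\in T_{\mathfrak F_{\mathsf K}}(x))\quad q_x(d)\leqslant0. \tag{3.1}$$

If $\mathsf K$ is polyhedral, equality holds by the reduction lemma. We use the rank of $q_x$ to measure curvature.

**Definition 3.4.** Let $\Sigma\subset\mathfrak F_{\mathsf K}$ be a $C^2$ manifold, and let $\pi_z$ be the orthogonal projection onto $T_\Sigma(z)$.

(i) $\Sigma$ is *$r$-curved* if, for every $z\in\Sigma$, the restriction of $q_z$ to $T_\Sigma(z)$ has rank at least $r$.

(ii) $\mathsf A_\Sigma$ is the set of tilts $b$ for which CMPCC$(\mathsf K,b)$ has a local minimizer that belongs to $\Sigma$.

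(iii) For $\gamma>0$, a strict local minimizer $x$ of CMPCC$(\mathsf P,b)$ is *$\gamma$-spurious* if some $z\in\Sigma$ satisfies

$$\|x-z\|\leqslant\gamma^{-1}\varepsilon^{1/4},\qquad\|\pi_z\nabla f_b(z)\|\geqslant\gamma .$$

The number of such minimizers is $\nu_\gamma(\mathsf P,b)$.

Thus a $\gamma$-spurious minimizer is close to a point at which the exact program has a feasible descent curve of slope at most $-\gamma$.

**Example 3.5.** (i) Let $\mathsf K=\mathbb S^m_+$. The pairs $(X,Y)\in\mathcal M_{\mathsf K}$ with ranks $(p,p')$ form a manifold $\mathsf S$, namely an orbit of $(X,Y)\mapsto(gXg^\top,g^{-\top}Yg^{-1})$. Its tangent vectors are $(AX+XA^\top,-A^\top Y-YA)$, and the scalar product of the two components is $-2\|Y^{1/2}AX^{1/2}\|^2$. Where $D\Phi$ is surjective, $\Phi^{-1}(\mathsf S)$ is therefore $pp'$-curved.

(ii) Let $\mathsf K=\mathcal Q_m=\{(s_0,\bar s)\in\mathbb R\times\mathbb R^m\mid s_0\geqslant\|\bar s\|\}$. The complementary pairs with two nonzero components form the manifold $\mathsf S$ of pairs $(\alpha(1,e),\alpha'(1,-e))$ with $\alpha,\alpha'>0$ and $\|e\|=1$. On tangent vectors, the pairing equals $-\alpha\alpha'\|\dot e\|^2$. Where $D\Phi$ is surjective, $\Phi^{-1}(\mathsf S)$ is $(m-1)$-curved.

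(iii) Let $G(u,y)=y$ and $H(u,y)=y-y_0-Au$, so that the constraint reads $y=\operatorname{proj}_{\mathsf K}(y_0+Au)$. Here MCQ holds for every linear map $A$. Near a point where $\operatorname{proj}_{\mathsf K}$ is $C^2$ with derivative $Q$, the feasible set is $r$-curved with $r=\operatorname{rank}A^*Q(\mathrm{Id}-Q)A$.

A *patch* consists of a compact set $\mathsf B\subset\mathcal X$, a closed ball $\mathsf D$, a number $\sigma>0$, and a map $\bar x\colon\mathsf B\to\Sigma\cap\operatorname{int}\mathsf D$ such that

$$(\forall b\in\mathsf B)(\forall x\in\mathfrak F_{\mathsf K}\cap2\mathsf D)\quad f_b(x)\geqslant f_b(\bar x(b))+\sigma\|x-\bar x(b)\|^2. \tag{3.2}$$

Adding two instances of (3.2) shows that $\bar x$ is Lipschitz with constant $1/(2\sigma)$. In particular, $\bar x(\mathsf B)$ is compact, and $z\mapsto\pi_z$ is Lipschitz on it. Moreover,

$$(\forall b\in\mathsf B)\quad\pi_{\bar x(b)}\big(b-\nabla f(\bar x(b))\big)=0. \tag{3.3}$$

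The restriction of a patch to a compact subset of $\mathsf B$ is again a patch.

**Lemma 3.6.** *Let $\Omega\supset\Sigma$ be open. There is a countable family of patches with $2\mathsf D\subset\Omega$ that has the following property. For almost every $b$, each local minimizer of CMPCC$(\mathsf K,b)$ in $\Sigma$ equals $\bar x(b)$ for a patch of the family with $b\in\mathsf B$.*

*Proof.* Write $\Sigma$ as an increasing union of compact sets $\Sigma_j$. Let $\mathsf D$ range over the balls with rational center and radius such that $2\mathsf D\subset\Omega$. For each $\mathsf D$ and $j$, consider the tilts $b\in j\mathbb B$ for which some point of $\Sigma_j\cap\frac12\mathsf D$ satisfies the inequality in (3.2) with $\sigma=1/j$. They form a compact set, and the point is unique, so this defines a patch. A local minimizer in $\Sigma$ lies in $\frac12\mathsf D$ and minimizes $f_b$ on $\mathfrak F_{\mathsf K}\cap2\mathsf D$ for one of these balls. Apply Lemma 2.6 to the countably many nonempty sets $\mathfrak F_{\mathsf K}\cap2\mathsf D$. □

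The next lemma provides local minimizers of the polyhedral program, together with a way of changing their tilts that does not compress volume too much.

**Lemma 3.7.** *Consider a patch such that MCQ holds on $2\mathsf D$. There exist $\varepsilon_0>0$ and a Lipschitz constant $L$ of $D\Phi$ on $\mathsf D$ with the following property. Let $\delta\in\,]0,\sigma]$ and $\varepsilon(\mathsf P)\leqslant\varepsilon_0$, and set*

$$\rho=\varepsilon(\mathsf P)^{1/4},\qquad\beta=\beta(b,x)=b+\delta(x-\bar x(b)).$$

*Then there is a compact set $\Gamma\subset\mathsf B\times(\mathfrak F_{\mathsf P}\cap\operatorname{int}\mathsf D)$, whose first projection is $\mathsf B$, such that the following hold:*

*(i) For $(b,x)\in\Gamma$, $\ \|x-\bar x(b)\|+\|\beta-b\|\leqslant L\rho$.*

*(ii) If $\Delta$ denotes the difference between the values at two points of $\Gamma$, then*

$$\|\Delta\beta\|\geqslant\Big(1-\frac{\delta}{2\sigma}\Big)\|\Delta b\|\quad\text{and}\quad\|\Delta\beta\|\geqslant\delta\|\Delta x\|.$$

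*(iii) Let $(b,x)\in\Gamma$ and $\eta\in\widehat N_{\mathcal M_{\mathsf P}}(\Phi(x))$ with $L\|\eta\|<\delta$. Then $x$ is a strict local minimizer of CMPCC$(\mathsf P,\beta+D\Phi(x)^*\eta)$.*

*Proof.* Let $\Gamma$ be the set of pairs $(b,x)$ such that $b\in\mathsf B$ and $x$ minimizes

$$g_b=f_b-\tfrac\delta2\|\cdot-\bar x(b)\|^2$$

on $\mathfrak F_{\mathsf P}\cap\mathsf D$. For small $\varepsilon$, the latter set is nonempty by Lemma 3.3. Hence $\Gamma$ is compact and projects onto $\mathsf B$.

(i): The functions $g_b$ are Lipschitz on $2\mathsf D$, uniformly in $b$ and $\delta$. By Lemma 3.3, some point of $\mathfrak F_{\mathsf P}\cap\mathsf D$ is within $O(\sqrt\varepsilon)$ of $\bar x(b)$, and some $x'\in\mathfrak F_{\mathsf K}\cap2\mathsf D$ is within $O(\sqrt\varepsilon)$ of $x$. Then (3.2) gives

$$\tfrac\sigma2\|x'-\bar x(b)\|^2\leqslant g_b(x')-g_b(\bar x(b))\leqslant O(\sqrt\varepsilon).$$

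This proves (i). It also shows that $x\in\operatorname{int}\mathsf D$ for small $\varepsilon$.

(ii): Set $a=b-\delta\bar x(b)$. The point $x$ minimizes $f-\frac\delta2\|\cdot\|^2-\langle a\mid\cdot\rangle$ on a set that does not depend on $b$. Hence $\langle\Delta a\mid\Delta x\rangle\geqslant0$. Since $\beta=a+\delta x$,

$$\|\Delta\beta\|^2\geqslant\|\Delta a\|^2+\delta^2\|\Delta x\|^2 .$$

The Lipschitz bound for $\bar x$ gives $\|\Delta a\|\geqslant(1-\delta/(2\sigma))\|\Delta b\|$.

(iii): The minimality of $x$ can be rewritten as $f_\beta(x')\geqslant f_\beta(x)+\frac\delta2\|x'-x\|^2$ for $x'\in\mathfrak F_{\mathsf P}\cap\mathsf D$. For $x'\in\mathfrak F_{\mathsf P}$ near $x$, Proposition 2.2(ii) yields

$$\langle D\Phi(x)^*\eta\mid x'-x\rangle\leqslant\langle\eta\mid\Phi(x')-\Phi(x)\rangle+\tfrac L2\|\eta\|\|x'-x\|^2\leqslant\tfrac L2\|\eta\|\|x'-x\|^2 .$$

Subtracting this from the previous inequality proves the claim. □

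## §4. Spurious local minimizers

In the proofs of Theorems 4.1 and 4.2, constants may depend on the data and on the patch, but never on $\mathsf P$. The integral below can be read as a lower integral, since the proof exhibits a measurable minorant.

**Theorem 4.1.** *Let $\mathsf K$ be a proper cone, and let $\Sigma\subset\mathfrak F_{\mathsf K}$ be an $r$-curved manifold, $r\geqslant1$, on which MCQ holds. Let $U\subset\mathcal X$ be open with $|U\cap\mathsf A_\Sigma|>0$. Then there exist $\gamma,\varepsilon_0>0$ such that every polyhedral proper cone $\mathsf P$ with $\varepsilon(\mathsf P)\leqslant\varepsilon_0$ satisfies*

$$\int_U\nu_\gamma(\mathsf P,b)\,db\geqslant\gamma\,\varepsilon(\mathsf P)^{-r/4}.$$

*Proof.* By Lemma 3.6, there is a patch with $\mathsf B\subset U$ and $|\mathsf B|>0$ such that MCQ holds on $2\mathsf D$. By (3.1) and compactness, there exists $\omega>0$ such that, for each $z\in\bar x(\mathsf B)$, we have $q_z\leqslant-\omega\|\cdot\|^2$ on some $r$-dimensional subspace $W(z)\subset T_\Sigma(z)$. Apply Lemma 3.7 with $\delta=\sigma$. Note that $\rho>0$, because $\mathsf K$ is not polyhedral.

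Tile $\mathcal X$ by half-open cubes of side $\rho$. Put two points of $\mathfrak F_{\mathsf P}\cap\mathsf D$ in the same class if they lie in the same cube and their images under $\Phi$ have the same pair of minimal faces. This partitions $\Gamma$, according to the class of $x$, into finitely many nonempty $\sigma$-compact sets $\Gamma_j$. Their first projections $\mathsf B_j$ cover $\mathsf B$. By Proposition 2.2(i), $\widehat N_{\mathcal M_{\mathsf P}}(\Phi(x))$ is a fixed cone $N_j$ on $\Gamma_j$.

Choose $b_j\in\mathsf B_j$, and set $z_j=\bar x(b_j)$ and $W_j=W(z_j)$. For $(b,x)\in\Gamma_j$, both $x$ and $\bar x(b)$ are within $O(\rho)$ of $z_j$. Hence (3.3) and Lemma 3.7(i) give

$$\pi_{z_j}\big(\beta-\nabla f(z_j)\big)=O(\rho). \tag{4.1}$$

Let $\kappa\in\,]0,1]$. For each $w\in W_j$ with $\kappa/2\leqslant\|w\|\leqslant\kappa$, Lemma 2.3 provides $\eta_{j,w}\in N_j$ such that $\operatorname{proj}_{W_j}D\Phi(z_j)^*\eta_{j,w}=w$ and $\|\eta_{j,w}\|=O(\kappa)$. Define

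$$\Psi_{j,w}\colon\Gamma_j\to\mathcal X\colon(b,x)\mapsto\beta+D\Phi(x)^*\eta_{j,w}.$$

Fix $\kappa$, independently of $\mathsf P$, so small that $L\|\eta_{j,w}\|\leqslant\delta/2$ and that these maps take values in $U$ for small $\varepsilon$. By Lemma 3.7(ii),

$$\|\Delta\Psi_{j,w}\|\geqslant\|\Delta\beta\|-\tfrac\delta2\|\Delta x\|\geqslant\tfrac12\|\Delta\beta\|\geqslant\tfrac14\|\Delta b\|.$$

Thus $\mathsf B_j$ is a $4$-Lipschitz image of the $\sigma$-compact set $\Psi_{j,w}(\Gamma_j)$, and

$$|\Psi_{j,w}(\Gamma_j)|\geqslant4^{-n}|\mathsf B_j|. \tag{4.2}$$

By (4.1), there is a constant $c_1>0$ such that every $b'=\Psi_{j,w}(b,x)$ satisfies

$$\big\|\operatorname{proj}_{W_j}\big(b'-\nabla f(z_j)\big)-w\big\|\leqslant c_1\rho. \tag{4.3}$$

For small $\varepsilon$, this implies $\|\pi_{z_j}\nabla f_{b'}(z_j)\|\geqslant\kappa/4$. By Lemma 3.7(iii), $x$ is then a $\gamma$-spurious minimizer of CMPCC$(\mathsf P,b')$, for some $\gamma>0$ independent of $\mathsf P$.

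The shell $\{w\in W_j\mid\kappa/2\leqslant\|w\|\leqslant\kappa\}$ contains at least $c_2\rho^{-r}$ points at mutual distance at least $3c_1\rho$. By (4.3), the corresponding sets $\Psi_{j,w}(\Gamma_j)$ are disjoint. By (4.2), their union $E_j$ has measure at least $4^{-n}c_2\rho^{-r}|\mathsf B_j|$.

Every tilt in $E_j$ has a $\gamma$-spurious minimizer in the $j$th class, and the classes are disjoint. Therefore $\nu_\gamma(\mathsf P,\cdot)\geqslant\sum_j\mathbf 1_{E_j}$, and

$$\int_U\nu_\gamma(\mathsf P,b)\,db\geqslant\sum_j|E_j|\geqslant4^{-n}c_2|\mathsf B|\,\varepsilon^{-r/4}.$$

Decreasing $\gamma$ completes the proof. □

A large mean could be caused by a small set of tilts. The next theorem shows that spurious minimizers occur for most tilts when $D\Phi$ is surjective. Given an approximating sequence, let $\mathcal L(b)$ be the set of limits, along subsequences of indices $k$, of strict local minimizers of CMPCC$(\mathsf P_k,b)$.

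**Theorem 4.2.** *Let $\mathsf K$ be a proper cone, and let $\Sigma\subset\mathfrak F_{\mathsf K}$ be a $1$-curved manifold on which $D\Phi$ is surjective. The following hold:*

*(i) Let $U\subset\mathcal X$ be a ball and let $\theta>0$. There exist $\gamma,\varepsilon_0>0$ such that, for every $\mathsf P$ with $\varepsilon(\mathsf P)\leqslant\varepsilon_0$, we have $\nu_\gamma(\mathsf P,b)\geqslant\gamma\,\varepsilon(\mathsf P)^{-1/4}$ for all $b\in U\cap\mathsf A_\Sigma$ outside a set of measure at most $\theta$.*

*(ii) Let $(\mathsf P_k)$ be any approximating sequence. For almost every $b$, every neighborhood of every local minimizer of CMPCC$(\mathsf K,b)$ in $\Sigma$ contains a subset of $\mathcal L(b)\cap\Sigma$ of positive length. Its points are Wachsmuth S-stationary and F-stationary, but not B-stationary, for CMPCC$(\mathsf K,b)$.*

*Proof.* Let $\Omega$ be the open set on which $D\Phi$ is surjective. For $x\in\Omega$, define a linear map $R(x)$ on $\mathcal X$ by

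$$R(x)\xi=DH(x)^*\mu^*,\quad\text{where }(\mu,\mu^*)=\big(D\Phi(x)D\Phi(x)^*\big)^{-1}D\Phi(x)\xi .$$

Then $R$ is $C^1$, $R(x)D\Phi(x)^*(\mu,\mu^*)=D\Phi(x)^*(0,\mu^*)$, and $R(x)^2=R(x)$.

*Step 1: a generic property of the multiplier.* For $z\in\Sigma$, set

$$N_0(z)=\{\xi\in N_\Sigma(z)\cap\operatorname{range}D\Phi(z)^*\mid\pi_zR(z)\xi=0\}.$$

We claim that this is a proper subspace of $N_\Sigma(z)$. Choose $d\in T_\Sigma(z)$ with $q_z(d)<0$, and choose $d'$ with $D\Phi(z)d'=(DG(z)d,-DH(z)d)$. Then $q_z(d')>0$, so $d'\notin T_\Sigma(z)$ by (3.1). If $\xi=DG(z)^*\mu+DH(z)^*\mu^*$ belongs to $N_0(z)$, both terms are orthogonal to $d$, and hence $\xi\perp d'$. This proves the claim.

The normal bundle of $\Sigma$ is an $n$-dimensional $C^1$ manifold. By Fubini's theorem, its closed subset $\{(z,\xi)\mid\xi\in N_0(z)\}$ is null. So is its image under the $C^1$ map $(z,\xi)\mapsto\nabla f(z)+\xi$. By (3.3) and Proposition 2.5(iii), on each patch given by Lemma 3.6 the continuous function

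$$e(b)=\pi_{\bar x(b)}R(\bar x(b))\big(b-\nabla f(\bar x(b))\big)$$

is therefore nonzero almost everywhere. After restricting the patches to the sets $\{\|e\|\geqslant1/j\}$, we may assume that $\|e\|\geqslant e_0>0$ on each of them. Fix one such patch.

*Step 2: rescaling half of the multiplier.* Let $\delta$ be small, let $\rho\leqslant\delta^3$, and take $\Gamma$ from Lemma 3.7. Constants below do not depend on $\delta$. For $t\in I=[\delta^2/2,\delta^2]$, define

$$\Psi_t\colon\Gamma\to\mathcal X\colon(b,x)\mapsto\beta+tR(x)\big(\beta-\nabla f(x)\big).$$

By Lemma 3.7(iii) with $\eta=0$ and Proposition 2.5(iii), we have $\beta-\nabla f(x)=D\Phi(x)^*(\mu,\mu^*)$ with a uniformly bounded $(\mu,\mu^*)\in\widehat N_{\mathcal M_{\mathsf P}}(\Phi(x))$. This normal cone is a product of cones, so it also contains $(0,t\mu^*)$. Since $t\leqslant\delta^2$, Lemma 3.7(iii) shows that $x$ is a strict local minimizer of CMPCC$(\mathsf P,\Psi_t(b,x))$.

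By Lemma 3.7(ii),

$$\|\Delta\Psi_t-\Delta\beta\|\leqslant O(\delta^2)\big(\|\Delta\beta\|+\|\Delta x\|\big)\leqslant O(\delta)\|\Delta\beta\|.$$

Hence there is a constant $c$ such that $\|\Delta\Psi_t\|\geqslant(1-c\delta)\|\Delta b\|$ and $\Psi_t(\Gamma)\subset\mathsf B+c\delta^2\mathbb B$. It follows that

$$|\mathsf B\setminus\Psi_t(\Gamma)|\leqslant\vartheta(\delta):=|\mathsf B+c\delta^2\mathbb B|-(1-c\delta)^n|\mathsf B| .$$

Since $\mathsf B$ is compact, $\vartheta(\delta)\to0$ as $\delta\downarrow0$. Set

$$I_{\mathsf P}(b')=\{t\in I\mid b'\in\Psi_t(\Gamma)\},\qquad\mathsf B_{\mathsf P}=\{b'\in\mathsf B\mid|I_{\mathsf P}(b')|\geqslant\delta^2/4\}.$$

The pairs $(t,b')$ with $t\in I_{\mathsf P}(b')$ form a compact set. Fubini's theorem and Markov's inequality give

$$|\mathsf B\setminus\mathsf B_{\mathsf P}|\leqslant2\vartheta(\delta). \tag{4.4}$$

*Step 3: the minimizer determines $t$.* Fix $b'\in\mathsf B$, and define Lipschitz maps on $\bar x(\mathsf B)$ by

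$$u(z)=\pi_z\big(b'-\nabla f(z)\big),\qquad v(z)=\pi_zR(z)\big(b'-\nabla f(z)\big).$$

Suppose that $b'=\Psi_t(b,x)$, and set $z=\bar x(b)$. By Lemma 3.7(i),

$$b'-\nabla f(z)=\big(\mathrm{Id}+tR(z)\big)\big(b-\nabla f(z)\big)+O(\rho). \tag{4.5}$$

Using (3.3) and $R^2=R$, we obtain $u(z)=te(b)+O(\rho)$ and $v(z)=(1+t)e(b)+O(\rho)$. For small $\delta$, therefore,

$$u(z)=\frac{t}{1+t}\,v(z)+O(\rho),\qquad\|v(z)\|\geqslant\frac{e_0}2,\qquad\|u(z)\|\geqslant\frac{e_0\delta^2}4. \tag{4.6}$$

Subtracting two instances of the first relation for the same $b'$, and using the second, we get

$$|t_1-t_2|\leqslant O\big(\|z_1-z_2\|+\rho\big). \tag{4.7}$$

(i): Let $b'\in\mathsf B_{\mathsf P}$. Each $t\in I_{\mathsf P}(b')$ gives a strict local minimizer $x$ of CMPCC$(\mathsf P,b')$. By (4.6), it is $\gamma$-spurious for some $\gamma$ that depends only on $\delta$ and the patch. By (4.7) and $\|x-z\|\leqslant L\rho$, the values of $t$ that give the same $x$ lie in an interval of length $O(\rho)$. So there are at least $c_3\delta^2/\rho$ such minimizers. Finitely many patches cover $U\cap\mathsf A_\Sigma$ up to measure $\theta/2$. For each of them, choose $\delta$ so small that the bounds in (4.4) add up to at most $\theta/2$.

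(ii): Fix $\delta$. By (4.4) and Fatou's lemma, every $b'\in\mathsf B$ outside a set of measure at most $2\vartheta(\delta)$ belongs to $\mathsf B_{\mathsf P_k}$ for infinitely many $k$. For such $b'$, the set $I_\infty$ of those $t$ that lie in infinitely many $I_{\mathsf P_k}(b')$ has measure at least $\delta^2/4$.

For $t\in I_\infty$, choose corresponding pairs $(b_k,x_k)$ and pass to a subsequence with $b_k\to b_t\in\mathsf B$. Then $x_k\to z_t:=\bar x(b_t)$, so $z_t\in\mathcal L(b')\cap\Sigma$. Relations (4.5) and (4.6) hold at $z_t$ with $\rho=0$, and hence so does (4.7). Thus $I_\infty$ is a Lipschitz image of $\{z_t\mid t\in I_\infty\}$, and the latter set has positive length. It lies within $O(\delta^2)$ of $\bar x(b')$.

Since $u(z_t)\neq0$, the point $z_t$ is not B-stationary for the tilt $b'$. On the other hand, $z_t$ is a local minimizer for the tilt $b_t$, with a regular S-multiplier $(\mu,\mu^*)$. By (4.5),

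$$\nabla f_{b'}(z_t)+D\Phi(z_t)^*\big(\mu,(1+t)\mu^*\big)=0 .$$

The set in Definition 2.4(iv) is a product of cones. By Proposition 2.5(i), $z_t$ is Wachsmuth S-stationary and F-stationary for the tilt $b'$.

Finally, choose $\delta_i\downarrow0$ with $\sum_i\vartheta(\delta_i)<+\infty$. By the Borel–Cantelli lemma, for almost every $b'\in\mathsf B$ the above conclusion holds for all large $i$. There are countably many patches, so (ii) follows. □

We next consider the *nearest point problem*, in which $\mathcal X=\mathcal Y^2$, $\Phi=\mathrm{Id}$ and $f=\frac12\|\cdot\|^2$. It amounts to minimizing the distance from $b$ to the complementarity set. For the second-order cone, we can determine the order of the mean number of local minimizers.

**Theorem 4.3.** *Let $\mathsf K=\mathcal Q_m$ with $m\geqslant2$, and consider the nearest point problem. There exist $c,c'>0$, depending only on $m$, such that the following hold:*

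*(i) For almost every $b$, CMPCC$(\mathsf K,b)$ has at most $c'$ local minimizers.*

*(ii) Let $b$ be a standard Gaussian vector. For every $\mathsf P$ with sufficiently small error $\varepsilon$, the expected number of strict local minimizers of CMPCC$(\mathsf P,b)$ is at least $c\,\varepsilon^{-(m-1)/2}$.*

*(iii) There are cones $\mathsf P$ with arbitrarily small error $\varepsilon$ such that, for every $b$, CMPCC$(\mathsf P,b)$ has at most $c'\varepsilon^{-(m-1)/2}$ local minimizers.*

*Proof.* (i): By Lemma 2.6, for almost every $b$ all local minimizers are strict, so they form a countable set. The sets of local minimizers form a semialgebraic family, and the countable members of such a family have uniformly bounded cardinality.

(ii): The section of $\mathsf P$ by the hyperplane $\{s_0=1\}$ lies between concentric balls of radii $1\pm O(\varepsilon)$. Hence its facets have diameter $O(\sqrt\varepsilon)$, and their total $(m-1)$-volume is bounded below.

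Write $b=(a,a^*)$ and condition on $a$. Suppose that $a_0>2\|\bar a\|$, an event of fixed positive probability. Let $\mathsf F$ be a facet of $\mathsf P$, with unit inner normal $e$ and section $\mathsf F_1$. Set

$$s=\operatorname{proj}_{\mathsf F}a\neq0,\qquad s^*=\langle a^*\mid e\rangle e .$$

If $\langle a^*\mid e\rangle>0$, the cone $\mathsf C$ of Proposition 2.2 is $T_{\mathsf F}(s)$, and $a-s\in-\mathsf C^*$. If also $a^*-s^*\in-\mathsf C$, then $(s,s^*)$ is a strict local minimizer, by Proposition 2.2 and strong convexity. Distinct facets give distinct points.

The probability of these two conditions is half the Gaussian measure of $T_{\mathsf F}(s)$ in $\{e\}^\perp$. With $\hat s=s/s_0$, this cone contains the prism

$$[0,1]\hat s+\varepsilon^{-1/2}(\mathsf F_1-\hat s).$$

The prism lies in a ball of fixed radius and has $m$-volume at least $\varepsilon^{-(m-1)/2}\operatorname{vol}_{m-1}\mathsf F_1$. Summing over the facets proves the claim.

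(iii): As in [5, 10], let the section of $\mathsf P$ be the convex hull of a maximal $h$-separated subset of the unit sphere. It has $O(h^{1-m})$ vertices, and $\varepsilon=O(h^2)$. Its facets have diameter $O(h)$, so each vertex shares a facet with boundedly many others. Hence there are $O(h^{1-m})$ nested pairs of faces of $\mathsf P$, and as many orthogonal pairs $(\mathsf F,\mathsf F^*)$ of faces of $\mathsf P$ and $\mathsf P^*$. By strict convexity, each set $\operatorname{ri}\mathsf F\times\operatorname{ri}\mathsf F^*$ contains at most one local minimizer. □

## §5. Relations with stationary points

The limits found in Theorem 4.2 satisfy the two conditions of Definition 2.4 that are expressed through faces. For definable cones, all the other conditions fail.

**Theorem 5.1.** *Let $\mathsf K$ be a definable proper cone. The following hold:*

*(i) In Theorem 4.2(ii), the set of positive length can be chosen to contain no C-stationary point.*

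*(ii) $\mathsf K$ is polyhedral if and only if it has an approximating sequence such that, in the nearest point problem and for almost every $b$, all points of $\mathcal L(b)$ are C-stationary for CMPCC$(\mathsf K,b)$.*

*Proof.* (i): We use the stratification argument of [3]. The definable set $\mathcal M_{\mathsf K}$ has a finite $C^2$ Whitney stratification $(\mathsf S_i)$ [8]. A regular normal at a point is normal to the stratum through that point. By Whitney's condition (a), the same is true of limiting normals, and hence of C-multipliers by Proposition 2.5(ii).

Let $\Omega$ again be the set on which $D\Phi$ is surjective. A C-stationary point in $\Omega$ is then a critical point of $f_b$ on one of the $C^2$ manifolds $\Omega\cap\Phi^{-1}(\mathsf S_i)$. Apply Sard's theorem to the map $(x,\xi)\mapsto\nabla f(x)+\xi$ on their normal bundles. For almost every $b$, it shows that there are only countably many such points. Removing them does not change the length.

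(ii): If $\mathsf K$ is polyhedral, take $\mathsf P_k=\mathsf K$. The points of $\mathcal L(b)$ are then M-stationary, and hence C-stationary.

Suppose that $\mathsf K$ is not polyhedral. By cell decomposition, $\operatorname{proj}_{\mathsf K}$ is $C^2$ on finitely many connected open sets $O_i$ with dense union. Its derivative $Q$ is self-adjoint, with spectrum in $[0,1]$. We claim that $Q$ has an eigenvalue in $]0,1[$ somewhere.

Otherwise $2Q-\mathrm{Id}$ is orthogonal throughout each $O_i$, so $\operatorname{proj}_{\mathsf K}$ agrees on $O_i$ with an affine map $A_i$. Each boundary point of $\mathsf K$ is a limit of points of some $O_i\setminus\mathsf K$, and is thus a fixed point of some $A_i\neq\mathrm{Id}$. The boundary of $\mathsf K$ then lies in finitely many hyperplanes. So $\mathsf K$ is a convex finite union of polyhedra, and it is polyhedral by [15, Theorem 19.6]. This contradiction proves the claim.

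By (2.1), some relatively open subset $\Sigma$ of $\mathcal M_{\mathsf K}$ is therefore a $1$-curved manifold, since the pairing on its tangent vectors is $\langle Qh\mid Qh-h\rangle$. If $b$ is close enough to a given point of $\Sigma$, its nearest points in $\mathcal M_{\mathsf K}$ belong to $\Sigma$. Thus $\mathsf A_\Sigma$ has nonempty interior, and (i) applies to every approximating sequence. □

**Corollary 5.2.** *Let $\mathsf K=\mathbb S^m_+$ or $\mathsf K=\mathcal Q_m$, with $m\geqslant2$. Suppose that $D\Phi$ is surjective on $\mathfrak F_{\mathsf K}$, and let $(\mathsf P_k)$ be any approximating sequence. For almost every $b$, each local minimizer $x$ of CMPCC$(\mathsf K,b)$ with $G(x)\neq0$ and $H(x)\neq0$ is a limit of points of $\mathcal L(b)$ that are F-stationary but neither B- nor C-stationary.*

*Proof.* By Example 3.5, these minimizers lie on finitely many $1$-curved manifolds. Apply Theorems 4.2(ii) and 5.1(i). □

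Finally, we identify the first-order information about the exact program that survives polyhedral approximation.

**Definition 5.3.** Let $\bar x\in\mathfrak F_{\mathsf K}$ and $(s,s^*)=\Phi(\bar x)$.

(i) The pair $(s,s^*)$ is *facially nondegenerate* if $\operatorname{proj}_{\mathsf K}$ is $C^2$ near $s-s^*$ and its derivative $Q$ at that point satisfies

$$\ker(\mathrm{Id}-Q)=\operatorname{span}\mathcal F_{\mathsf K}(s),\qquad\ker Q=\operatorname{span}\mathcal F_{\mathsf K^*}(s^*).$$

(ii) Let $g$ be $C^2$ near $\bar x$. The point $\bar x$ is *$(\mathsf P_k)$-stationary for $g$* if, along a subsequence, there exist $x_k\to\bar x$ and $b_k\to0$ such that $x_k$ is regular S-stationary for the minimization of $g-\langle b_k\mid\cdot\rangle$ on $\mathfrak F_{\mathsf P_k}$.

The standard formulas for the derivative of the projection show that strictly complementary pairs of $\mathbb S^m_+$ and $\mathcal Q_m$ are facially nondegenerate.

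**Theorem 5.4.** *Let $(\mathsf P_k)$ be any approximating sequence. Let $\bar x\in\mathfrak F_{\mathsf K}$, and suppose that $D\Phi(\bar x)$ is surjective and that $(s,s^*)=\Phi(\bar x)$ is facially nondegenerate. Consider the statements:*

*(a) $\bar x$ is F-stationary for (1.1).*

*(b) $\bar x$ is $(\mathsf P_k)$-stationary for some $g$ that agrees with $f$ on $\mathfrak F_{\mathsf K}$.*

*Then (a) implies (b). If $\mathcal F_{\mathsf K}(s)$ and $\mathcal F_{\mathsf K^*}(s^*)$ are rays, the two statements are equivalent. This is the case for $\mathsf K=\mathcal Q_m$ and $s,s^*\neq0$.*

*Proof.* Set $V=\operatorname{span}\mathcal F_{\mathsf K}(s)\times\operatorname{span}\mathcal F_{\mathsf K^*}(s^*)$. Near $(s,s^*)$, the set $\mathcal M_{\mathsf K}$ is a manifold. Its tangent and normal spaces at that point are

$$T=\{(Qh,Qh-h)\mid h\in\mathcal Y\}\supset V,\qquad T^\perp=\{(\lambda-Q\lambda,Q\lambda)\mid\lambda\in\mathcal Y\}.$$

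Assume (a). On a dense open set, $\operatorname{proj}_{\mathsf P_k}$ is locally the orthogonal projection onto the span of a face. By (2.1) and Lemma 2.1, there are therefore points $p_k\in\mathcal M_{\mathsf P_k}$ and subspaces $E_k\subset\mathcal Y$ such that

$$p_k\to(s,s^*),\qquad\widehat N_{\mathcal M_{\mathsf P_k}}(p_k)=E_k^\perp\times E_k .$$

Along a subsequence, $E_k$ converges to a subspace $E$. If $(Qh,Qh-h)\in E\times E^\perp$, then $\langle Qh\mid h-Qh\rangle=0$, so $h\in\ker Q+\ker(\mathrm{Id}-Q)$. Hence $T\cap(E\times E^\perp)\subset V$, and taking orthogonal complements gives

$$V^\perp\subset T^\perp+(E^\perp\times E).$$

Write an F-multiplier as $(\lambda-Q\lambda,Q\lambda)+\eta$ with $\eta\in E^\perp\times E$, and set

$$g=f+\big\langle\lambda\mid G-\operatorname{proj}_{\mathsf K}(G-H)\big\rangle .$$

Then $g=f$ on $\mathfrak F_{\mathsf K}$, and $\nabla g(\bar x)+D\Phi(\bar x)^*\eta=0$. By surjectivity, there are points $x_k\to\bar x$ with $\Phi(x_k)=p_k$. Let $\eta_k$ be the projection of $\eta$ onto $E_k^\perp\times E_k$. Then $b_k=\nabla g(x_k)+D\Phi(x_k)^*\eta_k\to0$, which proves (b).

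Now assume (b), and suppose that both faces are rays. Complementarity sets are invariant under separate positive scalings of the two components. Hence the multipliers at $x_k$ satisfy $\mu_k\perp G(x_k)$ and $\mu_k^*\perp H(x_k)$. By surjectivity, they converge to some $\eta\in V^\perp$ with $\nabla g(\bar x)+D\Phi(\bar x)^*\eta=0$. Since $g-f$ vanishes on $\mathfrak F_{\mathsf K}$, its gradient at $\bar x$ belongs to $D\Phi(\bar x)^*T^\perp\subset D\Phi(\bar x)^*V^\perp$. Thus (a) holds. □

## §6. Conclusions and Comments

We have shown that, near minimizers on curved feasible manifolds and under the stated constraint qualifications, polyhedral approximation produces spurious local minimizers whose mean number grows as the error decreases. Neither the design of the polyhedral cone nor a lifted description prevents this. Under surjectivity, the spurious minimizers persist in the limit for almost every tilt. The results also give facial stationarity a concrete role: in the setting of Theorem 5.4, no stronger condition on the exact program holds at all limits of approximate strongly stationary points.

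Several questions remain open.

(i) We do not know whether the exponent $r/4$ in Theorem 4.1 is optimal. Theorem 4.3 gives the sharp exponent $r/2$ in one model, but its average is over all tilts rather than over a prescribed open set.

(ii) Theorem 4.2 requires surjectivity of $D\Phi$. Under MCQ alone, we have proved only the bound in the mean.

(iii) Theorem 4.2 shows that $\mathcal L(b)$ has dimension at least one. It is natural to ask whether it has dimension at least $r$ for almost every $b\in\mathsf A_\Sigma$. The obstacle is the possible overlap of the sets $E_j$ in the proof of Theorem 4.1.

(iv) Our results concern schemes that replace $(\mathsf K,\mathsf K^*)$ by a dual pair $(\mathsf P,\mathsf P^*)$ and keep complementarity exact. They do not cover schemes that also relax complementarity. It would be useful to know how much relaxation, relative to $\varepsilon$, removes the spurious minimizers.
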